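\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\allowdisplaybreaks[3]

\begin{document}

\title{Optimal Peak Reduction for Linear Combinations of Shifted Sinc Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Farrell, Ledoux and Wiese asked how far the peak of a random linear combination of $n$ shifted sinc kernels can be lowered by reserving some of the coefficients for that purpose. We answer this for i.i.d.\ symmetric coefficients of maximal amplitude $1$, with a fraction $\delta$ of the positions reserved in advance. As $n\to\infty$ and $\delta\to0$, at arbitrary relative speed, we give an asymptotic formula for the optimal expected peak. It passes from $\frac2\pi\log\log n$ to $1/\delta$ along an explicit curve. For a fixed integer $L\geq2$, reserving a fraction $1/L$ and a slowly growing number of further positions gives the exact limit $L-1$. Coding does far better: the smallest average peak of a $\pm1$ code of rate at least $1-\delta$ is $\frac2\pi(\log\log m+2\gamma+\log\frac8\pi)+o(1)$ as $m=\min\{n,1/\delta\}\to\infty$, where $\gamma$ is Euler's constant.
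\end{abstract}

{\bf AMS Classification Numbers: } 60G70, 42A61, 94A12, 41A05

\section{Introduction}

Let $\sinc t=\frac{\sin\pi t}{\pi t}$. A single-carrier transmitter working at the Nyquist rate turns a word $a\in\R^n$ into a bandlimited signal $f_a$, and its amplifier has to accommodate the peak $\S(a)$ of that signal:
\begin{equation}
f_a(t)=\sum_{k=1}^n a_k\sinc(t-k),\qquad \S(a)=\sup_{t\in\R}|f_a(t)|.\label{defS}
\end{equation}
Boche, Farrell, Ledoux and Wiese~\cite{BFLW} proved that $\E\,\S(a)$ has order $\log\log n$ for random signs and similar bounded coefficients. They ended by asking what happens when only some of the coefficients are random and the others are chosen to lower the peak.

We show that \emph{for bounded, symmetric, nondegenerate i.i.d.\ coefficients and large $n$, reserving a fraction $\delta\leq\frac12$ of the positions gives an optimal expected peak of order $\min\{1/\delta,\log\log n\}$}. We find the exact asymptotics throughout the range $\delta\to0$. Thus any fixed fraction of reserved positions stops the growth in $n$, but the price is high. We also determine what the best binary code with the same redundancy achieves, and there $1/\delta$ is replaced by $\frac2\pi\log\log(1/\delta)$.

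\section{Problem Formulation and Main Results}

In multi-carrier systems the scheme just described is called tone reservation~\cite{Tel00}. Boche and Farrell~\cite{BF11,BF13} showed for the Fourier and Walsh systems that a fixed peak bound for all data in the $\ell^2$ unit ball forces the density of the information-bearing positions to zero. Here, as in~\cite{BFLW}, the data are bounded coordinatewise.

Since $f_a(k)=a_k$, reservation for the sinc kernel is an interpolation problem. Beurling~\cite{Beu89} proved that all bounded data on a separated set have bounded interpolants of exponential type $\pi$ exactly when the upper uniform density of the set is less than $1$. Olevskii and Ulanovskii~\cite{OU18} showed that at density $1-\delta$ the interpolation constant is at least of order $\log(1/\delta)$. Yang~\cite{Yan26} recently studied polynomial interpolation in which a fraction $\delta$ of the data may be ignored, at positions depending on the data, and the degree may be raised by a factor $1+\delta$. On Chebyshev grids the worst case is then $(\frac2\pi+o(1))\log(1/\delta)$, and for random signs that paper gives a lower bound of order $\log\log(1/\delta)$. We will see that positions reserved in advance behave very differently.

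We now state the problem. For $R\subset\{1,\ldots,n\}$, a \emph{completion} of $a$ is a word $a'\in\R^n$ that agrees with $a$ outside $R$. Let $\S_R(a)$ be the smallest peak of a completion, and set
\begin{equation*}
P(n,\delta)=\min_{|R|\leq\delta n}\E\,\S_R(a),\qquad
P^*(n,\delta)=\min_{|R|\leq\delta n}\;\max_{a\in[-1,1]^n}\S_R(a).
\end{equation*}
No structure is imposed on $R$ or on the way the reserved values depend on the data. The answer involves the function
\begin{equation}
c(v)=\inf_{0<\theta\leq\pi/2}\theta\Big(\frac1{\sin\theta}-v\Big),\qquad -1\leq v\leq1.\label{defc}
\end{equation}
It is concave and nonincreasing, with $c=1$ on $[-1,0]$ and $c(1)=0$. Since $c(v)\geq1-\pi v/2$ on $[0,1]$, the function
\begin{equation*}
J(q)=\int_0^1\frac{q\,dv}{1-q\,c(v)}
\end{equation*}
is an increasing bijection of $[0,1)$ onto $[0,\infty)$. Hence, for $T>0$ and $\delta\geq0$, the equation
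\begin{equation}
\int_0^1\frac{A\,dv}{1-\delta A\,c(v)}=T\label{defA}
\end{equation}
has a unique solution $A=A(\delta,T)$ in $(0,1/\delta)$. From $0\leq c\leq1$ we get
\begin{equation}
\frac{T}{1+\delta T}\leq A(\delta,T)\leq\min\Big\{T,\frac1\delta\Big\}.\label{sizeA}
\end{equation}

\begin{theorem}\label{main}
Let the $a_k$ be i.i.d.\ real symmetric random variables with $\operatorname{ess\,sup}|a_k|=1$, and let $n\to\infty$.

(i) If $\delta_n\to\delta\in(0,1)$, then $\liminf P(n,\delta_n)\geq1/\delta-1$. If $L\geq2$ is an integer and $n(\delta_n-1/L)\to\infty$, then $\limsup P^*(n,\delta_n)\leq L-1$. In particular, if $\delta_n\to1/L$ and $n(\delta_n-1/L)\to\infty$, then
\begin{equation*}
\lim P(n,\delta_n)=\lim P^*(n,\delta_n)=L-1.
\end{equation*}

(ii) If $\delta_n\to0$, then
\begin{align*}
P(n,\delta_n)&=(1+o(1))\,A\big(\delta_n,\tfrac2\pi\log\log n\big),\\
P^*(n,\delta_n)&=(1+o(1))\,A\big(\delta_n,\tfrac2\pi\log n\big).
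\end{align*}
\end{theorem}

The upper bounds use equally spaced reserved positions, apart from short stretches at the two ends, and the value $L-1$ is attained by a linear rule. For a fixed $\delta$ whose reciprocal is not an integer, part (i) locates the limit points only within $[1/\delta-1,\lceil1/\delta\rceil-1]$.

For binary data, reservation gives up $\delta n$ of the $n$ bits. Our second theorem finds the best use of this redundancy among all binary codes. Let $B(n,\delta)$ be the minimum, over all $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\geq2^{(1-\delta)n}$, of the average of $\S$ over $\mathcal C$.

\begin{theorem}\label{coding}
Let $\delta\geq0$, $m=\min\{n,1/\delta\}$ and $\kappa=2\gamma+\log(8/\pi)$. As $m\to\infty$,
\begin{equation*}
B(n,\delta)=\frac2\pi(\log\log m+\kappa)+o(1).
\end{equation*}
\end{theorem}

The case $\delta=0$ gives the expected supremum studied in~\cite{BFLW}, for random signs, up to $o(1)$. The tail estimate behind the constant is known from the theory of Fekete polynomials. Its doubly exponential form is due to Conrey, Granville, Poonen and Soundararajan~\cite{CGPS}, and $e^{-\kappa}$ appears in integral form in Theorem~1.1 of Iggidr~\cite{Igg26}. What is new in Theorem~\ref{coding} is the optimization over codes.

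We briefly explain where~\eqref{defA} comes from. Throughout the paper we write
\begin{equation}
b_k=(-1)^ka_k,\qquad h_b(z)=\frac1\pi\sum_k\frac{b_k}{z-k},\qquad\text{so that}\quad f_a(t)=h_b(t)\sin\pi t.\label{defh}
\end{equation}
A large peak is an oscillation at the edge of the band with amplitude $h_b$. If $b$ equals $+1$ to the left of a point and $-1$ to the right, this amplitude grows by $\frac2\pi$ per unit of logarithmic distance as one approaches the point. Random data contain such steps of length about $\log n$. Now suppose the peak has to stay below $A$. An isolated reserved pulse that sits on an oscillation of amplitude $vA$ can have height at most $c(v)A$. Such pulses therefore multiply the rate of growth by $1-\delta A\,c(v)$ at best, and integration gives~\eqref{defA}. The proof has to show that this rate can be achieved at all points simultaneously, and that no clustering of the reserved positions improves on it.

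\section{Proof of Main Results}

The core of the paper consists of three deterministic propositions. The first two construct completions and the third is the converse. Probability enters only when we deduce the theorems. Words are extended by zero to all of $\Z$, and $C$ denotes constants that may change from line to line.

The first construction combines the Fej\'er kernel with interpolation at the $L$th roots of unity with one root deleted. The value $L-1$ for the Lebesgue constant of the latter is known, for $L$ a power of two, from work on Leja sequences~\cite{CP11}.

\begin{proposition}\label{linear}
Let $L\geq2$ and $G\geq1$ be integers. Let $R$ consist of the multiples of $L$ in $[1,n]$ together with the first $G$ and the last $G$ positions. Then $\S_R(a)\leq L-1+2L^2/\sqrt G$ for all $a\in[-1,1]^n$.
\end{proposition}

\begin{proof}
For $k\in\Z\setminus L\Z$ put
\begin{equation*}
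Q_k(t)=\frac{\sin\pi(t-k)}{L}\Big(\cot\frac{\pi(t-k)}L-\cot\frac{\pi t}L\Big),\qquad
\phi_k(t)=Q_k(t)\sinc^2\frac{t-k}L.
\end{equation*}
The difference of cotangents equals $\sin\frac{\pi k}{L}/(\sin\frac{\pi(t-k)}L\sin\frac{\pi t}L)$. Thus $Q_k$ is entire, periodic and of exponential type $\pi-2\pi/L$, and $\phi_k$ is square integrable and of type at most $\pi$. On the integers, $|Q_k|$ is $1$ on $L\Z\cup(k+L\Z)$ and $0$ elsewhere. Hence $\phi_k(k)=1$, and $\phi_k$ vanishes at all other points of $\Z\setminus L\Z$.

Let $\tau=\pi t/L$. The identity $\sum_{k=0}^{L-1}\cot(\tau-\pi k/L)=L\cot L\tau$ and its derivative give
\begin{align*}
\sum_{k=1}^{L-1}Q_k(t)^2
&=\frac{\sin^2L\tau}{L^2}\Big(\frac{L^2}{\sin^2L\tau}-L-2L\cot\tau\cot L\tau+L\cot^2\tau\Big)\\
&=\frac1L\Big(L-1+\frac{\sin^2(L-1)\tau}{\sin^2\tau}\Big)\leq L-1.
\end{align*}
Now $|Q_k|$ depends only on $k$ modulo $L$, and $\sum_{j\in\Z}\sinc^2(s-j)=1$ for all real $s$. By the Cauchy--Schwarz inequality,
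\begin{equation*}
\sum_{k\notin L\Z}|\phi_k(t)|=\sum_{k=1}^{L-1}|Q_k(t)|\leq L-1.
\end{equation*}

So $F=\sum_{k\in[1,n]\setminus R}a_k\phi_k$ is bounded by $L-1$, and $a'=(F(1),\ldots,F(n))$ is a completion of $a$. By the sampling theorem, $F(t)-f_{a'}(t)=\sum_{j\notin[1,n]}F(j)\sinc(t-j)$. If the integer $j$ has distance $d\geq1$ from $[1,n]$, then
\begin{equation*}
|F(j)|\leq\sum_{l\geq G+d}\frac{L^2}{\pi^2l^2}\leq\frac{L^2}{G+d}.
\end{equation*}
A second application of Cauchy--Schwarz gives $|F-f_{a'}|\leq2L^2/\sqrt G$.
\end{proof}

When the peak before reduction is comparable to $L$, a nonlinear rule does better. The idea is to compress $h_b$ by composing it with a polynomial. This preserves analyticity in the upper half-plane, so the imaginary part of the change tells us which coefficients to insert. We will need the inequality
\begin{equation}
c(v)|\sinc t|+v|\sin\pi t|\leq1,\qquad 0\leq v\leq1,\quad t\in\R.\label{pulse}
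\end{equation}
For $|t|\leq\frac12$ this is~\eqref{defc} with $\theta=\pi|t|$. For $|t|>\frac12$ the left side is at most its value at $t=\frac12$.

\begin{proposition}\label{compress}
Fix $0<q<1$ and $0<\sigma<J(q)$, and let $R=L\Z\cap[1,n]$. If $a\in[-1,1]^n$ vanishes on $R$ and $\S(a)\leq\sigma L$, then $\S_R(a)\leq(q+o(1))L$ as $L\to\infty$, uniformly in $n$ and $a$.
\end{proposition}

\begin{proof}
Let $h=h_b$, and write $h(t+iL)=LV(t)-iu(t)$ with $V$ and $u$ real. Termwise estimates in~\eqref{defh} give
\begin{equation}
|u(t)|\leq\min\Big\{1+\frac CL,\;\frac{CL}{L+\dist(t,[1,n])}\Big\},\qquad |h'(t+iL)|\leq\frac CL,\label{ubound}
\end{equation}
and
\begin{equation}
|f_a(t)-LV(t)\sin\pi t|\leq\sum_{k}\frac{L^2|\sinc(t-k)|}{(t-k)^2+L^2}\leq C\log L.\label{smooth}
\end{equation}
Using~\eqref{smooth} at the half-integers and $|V'|\leq C/L^2$, we see that $|V|\leq J(q)$ everywhere once $L$ is large.

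The solution of
\begin{equation*}
\psi'=1-q\,c(|\psi|/q),\qquad\psi(0)=0,
\end{equation*}
is a $C^1$ map of $[-J(q),J(q)]$ onto $[-q,q]$. Given $\eps>0$, choose a real polynomial $\Psi$ with $\Psi(0)=0$ such that $|\Psi-\psi|\leq\eps$ and $|\Psi'-\psi'|\leq\eps$ on this interval. From here on constants may depend on $q$ and $\Psi$. Define
\begin{equation*}
F(z)=L\,\Psi\Big(\frac{h(z+iL)}L\Big)-h(z+iL),\qquad w(t)=-\im F(t).
\end{equation*}
On the real line, Taylor's formula gives
\begin{equation}
\re F=L(\Psi(V)-V)+O(1/L),\qquad w=(\Psi'(V)-1)u+O(u^2/L).\label{taylor}
\end{equation}
Also $|w|\leq C|u|$ and $|w'|\leq|F'|\leq C/L$. The function $F$ is rational, vanishes at infinity and has no poles in the closed upper half-plane. Therefore
\begin{equation}
\re F(t)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{w(s)}{t-s}\,ds.\label{hilbert}
\end{equation}
For $j\in L\Z$ let $w_j=\int_{j-L/2}^{j+L/2}w(s)\,ds$. We complete $a$ by setting $a'_j=(-1)^jw_j$ for $j\in R$.

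Fix $t$, and let $j_0$ be a nearest multiple of $L$. We claim that
\begin{equation}
\sum_{j\in R,\;j\neq j_0}\frac{w_j}{\pi(t-j)}=\re F(t)+O(1).\label{riemann}
\end{equation}
First sum over all of $L\Z\setminus\{j_0\}$. If $|j-j_0|=lL$ with $l\geq2$, the $j$th term differs by $O(l^{-2})$ from the part of~\eqref{hilbert} over $|s-j|\leq L/2$. The two terms with $l=1$ are $O(1)$. So is the principal value over $|s-j_0|\leq3L/2$, because $|w|\leq C$ and $|w'|\leq C/L$. It remains to remove the terms with $j\notin[1,n]$. By~\eqref{ubound}, the $l$th such $j$ on either side has $|w_j|\leq CL/l$. Since $\sum_{j\neq j_0}L^2/(t-j)^2\leq C$, Cauchy--Schwarz shows that these terms contribute $O(1)$. This proves~\eqref{riemann}.

Combining~\eqref{smooth}, \eqref{taylor} and~\eqref{riemann}, we obtain, whether or not $j_0\in R$,
\begin{equation*}
|f_{a'}(t)|\leq L|\Psi(V(t))|\,|\sin\pi t|+|w_{j_0}|\,|\sinc(t-j_0)|+C\log L.
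\end{equation*}
Put $v=|\psi(V(t))|/q\in[0,1]$. Then $|\Psi(V(t))|\leq qv+\eps$. Since $V$ varies by $O(1/L)$ on $|s-j_0|\leq L/2$, \eqref{ubound} and~\eqref{taylor} give $|w_{j_0}|\leq L(q\,c(v)+\eps)+C$. Now~\eqref{pulse} yields $|f_{a'}(t)|\leq(q+2\eps)L+C\log L$.
\end{proof}

For the converse, fix a set $R$ and an integer $N$. We say that a sequence $\beta$ has a \emph{step of height $\alpha$ at $x\in\Z$} if
\begin{equation*}
\beta_k\sgn(x-k)\geq\alpha\qquad\text{for all }k\notin R\text{ with }0<|k-x|\leq N.
\end{equation*}
A real, finitely supported sequence $\beta$ is \emph{admissible} if $g=h_\beta$ satisfies $|g(t)\sin\pi t|\leq1$ on $\R$. In that case $|\beta_k|\leq1$ and $|g(k+\frac12)|\leq1$ for all $k$. For $y\geq1$ we use the kernels
\begin{equation*}
p_y(t)=\frac y{t^2+y^2},\qquad W_y(t)=\frac{y^2|t|}{(t^2+y^2)^2}\leq p_y(t).
\end{equation*}
They satisfy
\begin{equation}
\sum_kp_y(k)\leq C,\qquad\sum_kW_y(k)=1+O(1/y),\qquad\sum_{|k|>N}W_y(k)\leq y^2/N^2.\label{kernels}
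\end{equation}
Set $v(x,y)=\re g(x+iy)$ and $\rho(x,y)=\sum_{k\in R}W_y(x-k)$. These are the amplitude of the oscillation and the density of $R$ near $x$ at scale $y$. Differentiation gives
\begin{equation}
-y\,\partial_yv=y\im g'(x+iy)=\frac2\pi\sum_k\beta_k\sgn(x-k)W_y(x-k).\label{drift}
\end{equation}

\begin{proposition}\label{converse}
Fix $0<q<1$ and $\sigma>J(q)$. There are $\eps,\delta_0>0$ with the following property. Suppose that
\begin{equation*}
0<\delta\leq\delta_0,\qquad\tfrac2\pi\log N\geq\sigma/\delta,\qquad 5N\leq\eps n,\qquad|R|\leq\delta n.
\end{equation*}
Then at least $\eps n$ integers $x\in(N,n-3N)$ are \emph{critical}, in the sense that $\S_R(a)>q/\delta$ for every $a\in[-1,1]^n$ such that $b$ has a step of height $1-\eps$ at $x$ and $-b$ has a step of height $1-\eps$ at $x'=x+2N+1$.
\end{proposition}

\begin{proof}
Let $c_\eps$ be defined by~\eqref{defc} with $\theta$ restricted to $[\eps,\frac\pi2-\eps]$. It is positive, concave and decreasing on $[-1,1]$, and it tends uniformly to $c$ as $\eps\to0$. Choose $\eps<1/20$ so small that $D(v)=1-2\eps-(1+4\eps)q\,c_\eps(v)$ is positive on $[-1,1]$ and
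\begin{equation}
\int_0^1\frac{q\,dv}{D(v)}<\sigma.\label{choice}
\end{equation}
Constants may now depend on $q$ and $\eps$, and $o(1)$ refers to $\delta\to0$.

Suppose that fewer than $\eps n$ points are critical. Then at least $(1-2\eps)n$ integers in $(N,n-3N)$ are not. The quantity $\sup_{y\geq1}\sum_{k\in R}p_y(x-k)$ is at most a constant times the Hardy--Littlewood maximal function of $1_R$ on $\Z$. By the weak type inequality, there is a set $\Gamma$ of at least $(1-3\eps)n$ noncritical points $x$ for which this quantity is at most $C\delta$ at both $x$ and $x'$.

For each $x\in\Gamma$, choose a word having the two steps and a completion of it with peak at most $q/\delta$. Multiplying the $k$th entry of the completion by $(-1)^k\delta/q$ gives an admissible sequence $\beta$, which depends on $x$. With $\alpha=(1-\eps)\delta/q$, the sequences $\beta$ and $-\beta$ have steps of height $\alpha$ at $x$ and $x'$, respectively. Since $|\beta_k|\leq\delta/q$ off $R$, there is a constant $K$ such that
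\begin{equation}
\sum_k\big(|\beta_k|+1_R(k)\big)p_y(x-k)\leq K\alpha\label{small}
\end{equation}
for all $y\geq1$, and likewise at $x'$.

Put $y=\alpha Ne^{-s}$ for $0\leq s\leq s_1=\log(\alpha^3N)$, and note that $\frac2\pi\delta s_1\geq\sigma-o(1)$. To each $x\in\Gamma$ we attach the two trajectories $s\mapsto v(x,y)$ and $s\mapsto-v(x',y)$. We apply Lemmas~\ref{variance} and~\ref{zeros}, which are proved below, to $\beta$ at $x$ and to $-\beta$ at $x'$. For small $\delta$ they show that each trajectory $v(s)$ stays in $[-1,1]$ and satisfies
\begin{equation}
v'(s)\geq\frac2\pi\Big(\frac{(1-2\eps)\delta}q-\rho\,c_\eps(v(s))\Big),\label{ode}
\end{equation}
where $\rho$ is $\rho(x,y)$ or $\rho(x',y)$.

The two initial values attached to $x$ have sum $o(1)$. To see this, join $x+i\alpha N$ to $x'+i\alpha N$ by going up to height $N$, across, and down. On this path $|g'(z)|\leq C\alpha/\im z$ by~\eqref{small}, so $g$ changes by $O(\alpha\log(1/\alpha))$.

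The density $\rho$ is under control only on average. By~\eqref{kernels}, its mean over the $2|\Gamma|$ trajectories is at most $\delta(1+o(1))/(1-3\eps)\leq(1+4\eps)\delta$ for each $s$. In order to average~\eqref{ode}, we pass to the variable
\begin{equation*}
Y(v)=\int_0^v\frac{dw}{c_\eps(w)},\qquad\text{and define $\chi$ by}\quad\chi(Y(v))=\frac1{c_\eps(v)}.
\end{equation*}
The function $Y$ is increasing and convex. The function $\chi$ is also convex, since its right derivative at $Y(v)$ is $-c_\eps'(v)/c_\eps(v)$, which is nondecreasing in $v$. Inequality~\eqref{ode} becomes
\begin{equation*}
\frac d{ds}Y(v)\geq\frac2\pi\Big(\frac{(1-2\eps)\delta}q\,\chi(Y(v))-\rho\Big).
\end{equation*}
Define $\bar v(s)\in[-1,1]$ by letting $Y(\bar v(s))$ be the mean of $Y(v(s))$ over all trajectories. Jensen's inequality for $Y$ gives $\bar v(0)\geq-o(1)$. Jensen's inequality for $\chi$ gives $\bar v'\geq\frac{2\delta}{\pi q}D(\bar v)$. Hence
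\begin{equation*}
\sigma-o(1)\leq\frac2\pi\delta s_1\leq\int_{\bar v(0)}^{\bar v(s_1)}\frac{q\,dv}{D(v)}\leq\int_0^1\frac{q\,dv}{D(v)}+o(1).
\end{equation*}
For small $\delta$ this contradicts~\eqref{choice}.
\end{proof}

\begin{lemma}\label{variance}
Let $\beta$ be admissible, $x\in\Z$, $y\geq1$ and $v=v(x,y)$. Then $|v|\leq1$ and
\begin{equation*}
\sum_kp_y(x-k)\big(g(k+\tfrac12)-v\big)^2\leq C\sum_kp_y(x-k)\beta_k^2.
\end{equation*}
\end{lemma}

\begin{proof}
The functions $g(z)\tan\pi z$ and $g(z)^2\tan\pi z$ tend to zero on circles about the origin of large integer radius. They therefore equal the sums of their principal parts:
\begin{align*}
\pi g(z)\tan\pi z&=-\sum_k\frac{g(k+\frac12)}{z-k-\frac12},\\
\pi g(z)^2\tan\pi z&=\sum_k\frac{\beta_k^2}{z-k}-\sum_k\frac{g(k+\frac12)^2}{z-k-\frac12}.
\end{align*}
At $z=x+iy$ we have $\tan\pi z=i\tanh\pi y$. The positive weights $\omega_k=p_y(x-k-\frac12)/(\pi\tanh\pi y)$ sum to $1$, by the partial fraction expansion of the tangent. Taking imaginary parts above, we find
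\begin{equation*}
\sum_k\omega_kg(k+\tfrac12)=v,\qquad
\sum_k\omega_kg(k+\tfrac12)^2=\re\big(g(z)^2\big)+\frac{\sum_kp_y(x-k)\beta_k^2}{\pi\tanh\pi y}.
\end{equation*}
The first identity gives $|v|\leq1$. The second gives the variance bound, since $\re(g(z)^2)\leq v^2$ and $p_y(x-k)\leq C\omega_k$.
\end{proof}

The next lemma shows that a reserved coefficient is worth at most $c(v)$, however the reserved positions are arranged. Its proof counts the solutions of $g=\lambda$, as in the classical argument of Boole and Loomis for the Hilbert transform~\cite{Loo46}.

\begin{lemma}\label{zeros}
Let $\beta$ be admissible with a step of height $\alpha\in(0,1)$ at $x$. Suppose that $\alpha^{-2}\leq y\leq\alpha N$ and that~\eqref{small} holds for this $y$. Then, for $\eps\leq\theta\leq\frac\pi2-\eps$ and $v=v(x,y)$,
\begin{equation*}
-y\,\partial_yv\geq\frac2\pi\Big(\alpha-\rho(x,y)\,\theta\Big(\frac1{\sin\theta}-v\Big)\Big)-C\alpha^{3/2},
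\end{equation*}
where $C$ depends only on $\eps>0$ and $K$.
\end{lemma}

\begin{proof}
Let $\lambda=1/\sin\theta$. By Lemma~\ref{variance}, $\lambda-v$ lies between two positive constants depending on $\eps$.

The continuous function $(-1)^k(\lambda-g(t))\sin\pi t$ is nonpositive at $k-\theta/\pi$, is nonnegative at $k+\theta/\pi$, and equals $-\beta_k$ at $k$. So if $\beta_k\neq0$, there is a number $d_k$ of the same sign as $\beta_k$ with
\begin{equation*}
g(k+d_k)=\lambda,\qquad0<|d_k|\leq\theta/\pi.
\end{equation*}
Put $d_k=0$ if $\beta_k=0$. The rational function $\lambda-g$ has as many zeros as poles, so we have found all of its zeros, and
\begin{equation*}
\lambda-g(z)=\lambda\prod_k\frac{z-k-d_k}{z-k},\qquad
\frac{g'(z)}{\lambda-g(z)}=-\sum_k\frac{d_k}{(z-k)(z-k-d_k)}.
\end{equation*}
Let $z=x+iy$, multiply the second identity by $y$ and take imaginary parts. On the right, replacing $z-k-d_k$ by $z-k$ costs $O(1/y)=O(\alpha^2)$. On the left, replacing $g(z)$ by $v$ costs $O(\alpha^2)$, since $y|g'(z)|$ and $|\im g(z)|$ are at most $K\alpha$. Thus
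\begin{equation}
-y\,\partial_yv=2(\lambda-v)\sum_kd_k\sgn(x-k)W_y(x-k)+O(\alpha^2).\label{shift}
\end{equation}

The terms with $k\in R$ contribute at least $-\theta\rho(x,y)/\pi$ to the sum. The remaining terms with $|k-x|>N$ contribute $O(\alpha^2)$, by~\eqref{kernels}. This leaves the set $I=\{k\notin R:0<|k-x|\leq N\}$. By~\eqref{kernels} and~\eqref{small}, $\sum_{k\in I}W_y(x-k)=1+O(\alpha)$.

For $k\in I$ the sign of $d_k$ is $\sgn(x-k)$, and
\begin{equation*}
\lambda=\frac{\beta_k}{\pi d_k}+g_k,\qquad\text{where}\quad g_k=\frac1\pi\sum_{j\neq k}\frac{\beta_j}{k+d_k-j}.
\end{equation*}
In particular $g_k<\lambda$, and convexity of $s\mapsto1/(\lambda-s)$ on $s<\lambda$ gives
\begin{equation*}
|d_k|\geq\frac\alpha{\pi(\lambda-g_k)}\geq\frac\alpha{\pi(\lambda-v)}-C\alpha|g_k-v|.
\end{equation*}
Termwise comparison shows that $|g_k-g(k+\frac12)|\leq C\sum_j|\beta_j|p_1(k-j)$. Moreover $\sum_kp_y(x-k)p_1(k-j)\leq Cp_y(x-j)$, by comparison with the convolution $p_y*p_1=\pi p_{y+1}$. Together with~\eqref{small}, Lemma~\ref{variance} and Cauchy--Schwarz, this gives
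\begin{equation*}
\sum_{k\in I}W_y(x-k)|g_k-v|\leq C\alpha+\sum_kp_y(x-k)|g(k+\tfrac12)-v|\leq C\sqrt\alpha.
\end{equation*}
So $I$ contributes at least $\frac\alpha{\pi(\lambda-v)}-C\alpha^{3/2}$ to the sum in~\eqref{shift}, and the lemma follows.
\end{proof}

We also need a bound on the peak before reduction. As in~\cite{BFLW}, we separate the near and far coefficients. For $x\in\Z+\frac12$ let
\begin{equation*}
X_N(x)=\frac1\pi\sum_{|k-x|<N}\frac{b_k}{x-k}.
\end{equation*}
Call $b$ \emph{$(K,m)$-regular} if $|\sum_{k\in I}b_k|\leq K\sqrt{|I|\log m}$ for every interval $I\subset\Z$.

\begin{lemma}\label{basic}
Let $a\in[-1,1]^n$, $m\geq2$ and $M=\max_{x\in\Z+1/2}|h_b(x)|$.

(a) $M\leq\S(a)\leq\sqrt{M^2+C}$.

(b) If $b$ is $(K,m)$-regular, then $|h_b-X_N|\leq CK\sqrt{(\log m)/N}$ on $\Z+\frac12$.

(c) If the $a_k$ are independent and symmetric and $n\leq m^2$, then $b$ is $(5,m)$-regular with probability at least $1-1/m$.
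\end{lemma}

\begin{proof}
Let $t=x+\eta$ with $x\in\Z+\frac12$ and $|\eta|\leq\frac12$. Since $|\sinc(t-k)|\leq C/|x-k|$,
\begin{equation*}
|f_a(t)-h_b(x)\sin\pi t|\leq|\eta|\sum_k\frac{|\sinc(t-k)|}{|x-k|}\leq C|\sin\pi\eta|.
\end{equation*}
So $|f_a(t)|\leq M\cos\pi\eta+C|\sin\pi\eta|$, which proves (a). Summation by parts bounds the difference in (b) by $CK\sqrt{\log m}\sum_{l\geq N}l^{-3/2}$. For (c), there are at most $m^4$ intervals to consider. By Hoeffding's inequality~\cite{Hoe63}, each fails with probability at most $2m^{-25/2}$.
\end{proof}

Since $|X_N|\leq\frac2\pi\log N+C$, the lemma with $m=n$ and $N=\lceil\log n\rceil$ shows that
\begin{equation}
\S(a)\leq\tfrac2\pi\log\log n+C\quad\text{with probability at least }1-1/n\label{typical}
\end{equation}
for independent symmetric $a_k\in[-1,1]$ and large $n$. Some of the $a_k$ may be identically zero here. Part (a) also gives
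\begin{equation}
\S(a)\leq\tfrac2\pi\log n+C\quad\text{for all }a\in[-1,1]^n.\label{worst}
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
(i) The upper bound follows from Proposition~\ref{linear} with $G=\lfloor n(\delta_n-1/L)/2\rfloor$.

For the lower bound let $0<A<1/\delta-1$, and choose a small $\eps>0$ such that
\begin{equation*}
\Delta=(1-\eps)(1-\delta-\eps)/A-(\delta+\eps)>0.
\end{equation*}
Let $N$ be a large constant and $|R|\leq\delta_nn$. Put $\bar\rho(x)=\frac1{\log N}\int_1^N\rho(x,y)\frac{dy}y$. By~\eqref{kernels}, $\sum_x\bar\rho(x)\leq\delta_nn(1+C/\log N)$. By Markov's inequality, for large $n$ a fixed positive proportion of the integers $x\in(N,n-N]$ satisfy $\bar\rho(x)\leq\delta+\eps$.

Suppose that $b$ has a step of height $1-\eps$ at such a point, and that a completion $a'$ has peak at most $A$. Then $\beta_k=(-1)^ka'_k/A$ is admissible, and~\eqref{kernels} and~\eqref{drift} give
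\begin{equation*}
-y\,\partial_yv\geq\frac2\pi\Big(\frac{1-\eps}A(1-\rho)-\rho\Big)-C_A\Big(\frac1y+\frac{y^2}{N^2}\Big).
\end{equation*}
Integrate against $dy/y$ over $[1,N]$ and use $|v|\leq1$. We get $2\geq\frac2\pi\Delta\log N-2C_A$, which is false for large $N$.

With $N$ fixed in this way, we can select a number of these points, proportional to $n$, whose windows $[x-N,x+N]$ are disjoint. Steps occur at them independently, each with probability at least $\P(a_1\geq1-\eps)^{2N}>0$. Hence $\P(\S_R(a)>A)\to1$, uniformly in $R$.

(ii) Let $T=\frac2\pi\log\log n$ when treating $P$, and $T=\frac2\pi\log n$ when treating $P^*$. Passing to subsequences, we may assume that $\delta_nT\to\sigma_0\in[0,\infty]$.

Suppose first that $\sigma_0>0$. Then $\delta_nA(\delta_n,T)\to q_0=J^{-1}(\sigma_0)$, where $J^{-1}(\infty)=1$. For the lower bounds, take $0<q<q_0$ and $J(q)<\sigma<\sigma_0$. Let $N=\lfloor\log n/\log\log n\rfloor$ for $P$, and $N=\lfloor n/\log n\rfloor$ for $P^*$. In both cases $\frac2\pi\log N=(1+o(1))T$, so Proposition~\ref{converse} applies to every $R$ with $|R|\leq\delta_nn$ once $n$ is large. A single critical point gives $P^*\geq q/\delta_n$. For $P$, select at least $\eps n/(4N+2)$ critical points with disjoint windows $[x-N,x'+N]$. The required pairs of steps occur at them independently, each with probability at least $\P(a_1\geq1-\eps)^{4N}=n^{-o(1)}$. So $\S_R(a)>q/\delta_n$ with probability tending to $1$, uniformly in $R$.

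We turn to the upper bounds. If $0<\sigma_0<\infty$, take $q_0<q<1$ and $\sigma_0<\sigma<J(q)$. Let $L=\lceil1/\delta_n\rceil$ and $R=L\Z\cap[1,n]$, and set the entries of $a$ in $R$ to zero. For $P^*$, \eqref{worst} shows that Proposition~\ref{compress} applies to every word, which gives the bound $(q+o(1))/\delta_n$. For $P$, it applies with probability at least $1-1/n$ by~\eqref{typical}. The exceptional event contributes $O(n^{-1}\log n)$ to the expectation, by~\eqref{worst}.

If $\sigma_0=\infty$, use Proposition~\ref{linear} with $L=\lceil1/\delta_n\rceil+1$ and $G=\lceil\sqrt n\rceil$. Here $L=O(\log n)$ and $\delta_n-1/L\geq L^{-2}$. So $|R|\leq\delta_nn$ for large $n$, and the peak is at most $1/\delta_n+O(1)$.

Finally let $\sigma_0=0$, so that $A(\delta_n,T)=(1+o(1))T$. The upper bounds follow from~\eqref{typical} and~\eqref{worst}. Both $P$ and $P^*$ are nonincreasing in $\delta$, and $\delta_n\leq\sigma/T$ eventually for each $\sigma>0$. The case already proved and~\eqref{sizeA} therefore give the lower bound $(1-o(1))T/(1+\sigma)$. Now let $\sigma\to0$.
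\end{proof}

The statements about $P$ extend to QPSK and square QAM symbols of maximal modulus $1$, with complex reserved values. Such a symbol is $(a_k+i\tilde a_k)/\sqrt2$, with $a_k$ and $\tilde a_k$ independent and distributed as in the theorem. Completing the two real words separately gives a peak no larger than the greater of their two peaks, and our upper bounds for these fail with probability at most $2/n$. For the lower bounds, multiply the signal by $e^{-i\pi/4}$, take its real part, and apply the theorem to the variables $(a_k+\tilde a_k)/2$.

\begin{proof}[\bf Proof of Theorem~\ref{coding}]
Set
\begin{equation}
\mu=\log m,\qquad N=\lceil\mu^{3/2}\rceil,\qquad A_\xi=\tfrac2\pi(\log\mu+\kappa+\xi).\label{param}
\end{equation}
We work with the signs $b_k$, and use the tail estimate for $X_N$ in Lemma~\ref{tail} below.

The lower bound rests on forbidden patterns in disjoint blocks, detected by comparing two points. Both devices also appear in~\cite{Yan26}. Fix $\xi<0$ and $e^\xi<\nu<1$, and take $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell=\lfloor m^\nu\rfloor$. Call a block \emph{obstructed} if the restriction of $b$ to it is $(5,m)$-regular and its central stretch of length $\ell/\mu$ contains half-integers $x,x'$ with
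\begin{equation*}
X_N(x)>A_\xi,\qquad X_N(x')<-A_\xi.
\end{equation*}
This stretch contains $m^{\nu-o(1)}$ disjoint windows of length $2N$. By Lemmas~\ref{basic}(c) and~\ref{tail}, for uniform signs and large $m$ the blocks are obstructed independently, each with probability at least $\frac12$.

If a block is obstructed, its coefficients contribute at least $2A_\xi-o(1)$ to $h_b(x)-h_b(x')$, by Lemma~\ref{basic}(b). The coefficients outside it contribute $O(|x-x'|/\ell)=o(1)$, whatever their values. So all but at most $2^{n-\lfloor n/\ell\rfloor}$ words have peak at least $A_\xi-o(1)$. Since $\delta\leq1/m$ and $n\geq m$, we have $\lfloor n/\ell\rfloor-\delta n\to\infty$. The exceptional words thus form a vanishing fraction of any code of size at least $2^{(1-\delta)n}$. That fraction is at most $2^{2-m^{1-\nu}}$, which is $o(1/A_\xi)$, and so $B(n,\delta)\geq A_\xi-o(1)$.

For the upper bound fix $\xi>0$ and $1<\nu<\min\{e^\xi,2\}$, and let $\ell=\lfloor m^\nu\rfloor$. Call a sign word of length at most $2\ell$, extended by zeros, \emph{good} if it is $(5,m)$-regular and $|X_N|\leq A_\xi$ at all half-integers. By Lemmas~\ref{basic}(c) and~\ref{tail} and a union bound, the fraction of words of any such length that are not good is at most a fixed negative power of $m$. If $n\leq2\ell$, take $\mathcal C=\{\pm1\}^n$. Its average peak is at most $A_\xi+o(1)$, by Lemma~\ref{basic} and~\eqref{worst}.

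If $n>2\ell$, then $\delta=1/m$. Split the positions into blocks with lengths between $\ell$ and $2\ell$. Fill the blocks from left to right, each with a good word followed by $2N$ alternating signs. We require the sum of the new good word and the sum of all earlier signs to have a nonpositive product. This is the polarity rule familiar from dc-free codes~\cite{ISW98}. The negative of a good word is good, so at each stage at least a quarter of all words of the relevant length are allowed. For large $m$ the code therefore has at least $2^{n-(2N+2)n/\ell}\geq2^{(1-\delta)n}$ words.

The running sum at the end of each block has absolute value at most $5\sqrt{2\ell\mu}$. An interval consists of whole blocks and at most two partial ones, so every codeword is $(C,m)$-regular. By Lemma~\ref{basic}, it remains to show that $|X_N(x)|\leq A_\xi+o(1)$ for every codeword and every half-integer $x$.

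The window of $X_N(x)$ meets at most one good word. If $x$ lies inside a good word, at distance at least $\mu^{1/4}$ from its ends, then the alternating signs contribute $O(\mu^{-1/4})$ and the bound follows. Otherwise the alternating signs contribute $O(1)$, and the good word contributes at most
\begin{equation*}
\frac1\pi\big(\log N+\log\mu^{1/4}\big)+O(1)=\frac7{4\pi}\log\mu+O(1).
\end{equation*}
The total is then less than $A_\xi$ for large $m$. Hence $B(n,\delta)\leq A_\xi+o(1)$. Letting $\xi\to0$ in both bounds completes the proof.
\end{proof}

The last lemma is essentially the computation for the random model in~\cite{Igg26}. We include a short proof.

\begin{lemma}\label{tail}
With the notation~\eqref{param}, suppose the $2N$ coefficients in $X_N(x)$ are independent uniform signs. Then $\P(X_N(x)>A_\xi)=m^{-e^\xi+o(1)}$ for each fixed $\xi\in\R$. The upper bound holds uniformly when any subset of the coefficients is replaced by zeros.
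\end{lemma}

\begin{proof}
Let $\Lambda(u)=\log\cosh u-u1_{\{u\geq1\}}$. Two integrations by parts and the classical evaluation $\int_0^\infty\frac{\log u}{\cosh^2u}\,du=\log\frac\pi4-\gamma$ give
\begin{equation*}
\int_0^\infty\Lambda(1/s)\,ds=\int_0^\infty\frac{\Lambda(u)}{u^2}\,du=\gamma+\log\frac4\pi-1.
\end{equation*}
Also $\sum_{1\leq k\leq r+1/2}(k-\frac12)^{-1}=\log r+\gamma+\log4+o(1)$. Treating the sum of the terms $\Lambda(r/(k-\frac12))$ as a Riemann sum, we obtain
\begin{equation*}
\sum_{k=1}^N\log\cosh\frac r{k-\frac12}=r(\log2r+\kappa-1)+o(r)
\end{equation*}
when $r\to\infty$ and $r=o(N)$. Put $Z=\frac\pi2X_N(x)-\log\mu-\kappa$ and $r=\mu t/2$. Then
\begin{equation*}
\mu^{-1}\log\E e^{\mu tZ}\to t\log t-t\qquad\text{for each }t>0.
\end{equation*}
Markov's inequality with $t=e^\xi$ gives the upper bound. Replacing coefficients by zeros only decreases the Laplace transform.

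For the lower bound take $\xi'>\xi$, and tilt the law by $e^{\mu tZ}$ with $t=e^{\xi'}$. The limit function has derivative $\xi'$ at this point. Markov's inequality at nearby values of $t$ then shows that $Z\to\xi'$ in probability under the tilted law. Undoing the tilt gives $\P(Z>\xi)\geq m^{-e^{\xi'}-o(1)}$, and we let $\xi'\downarrow\xi$.
\end{proof}

\vspace{.5cm}

One case of the reservation problem is left undetermined. If $\delta$ is fixed and $1/\delta$ is not an integer, the reserved positions cannot be equally spaced, and our two bounds differ by less than $1$ but do not meet. Does $P(n,\delta)$ converge for such $\delta$, and are the most evenly spread sets $\{\lfloor j/\delta\rfloor\}$ asymptotically optimal?

\end{document}
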